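# Detection limits for weak latent dependence under confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sequences of test statistics can appear dependent only because both respond to the same covariates. This paper determines how much latent dependence is needed for detection once that explanation must be ruled out. The features are independent and their covariates are fixed and arbitrary. The effect of the covariates on the unknown marginal distributions lies in a known class, defined by $m$ quadratic constraints that include a bound $K$ on relative variation. For every pair of two-group mixtures with monotone likelihood ratios, the critical amount of dependence is found to within a factor $K^2(\log m)^8$. It is attained by a single rank test that has guaranteed level in finite samples. For Lipschitz confounding on any metric space, the answer depends on the covariates only through nearest-neighbor distances. For rare and weak normal signals, the exact detection boundary is derived under Hölder confounding of any order and dimension, conditionally on covariates drawn from a density bounded above and below.

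*Keywords:* Conditional independence; Confounding; Detection boundary; Higher criticism; Rank tests

## 1 Introduction

Overlap between the results of two genomic studies is commonly read as evidence of shared biology. Three examples show why it may not be. First, long transcripts are more often declared differentially expressed in RNA sequencing (Young et al. 2010), so unrelated experiments tend to rank the same genes highly. Second, variants in extensive linkage disequilibrium have larger association statistics for polygenic traits (Bulik-Sullivan et al. 2015). Third, power depends on allele frequency, which is why comparisons of trait and expression associations are matched on it (Nicolae et al. 2010). In each case the scientific question is whether dependence remains after accounting for the covariate.

Zhao, Cai & Li (2014) studied dependency detection without covariates. In their model, unobserved indicators $X\sim Ber(\pi_U)$ and $Y\sim Ber(\pi_V)$ have covariance $\delta$. Given the indicators, $U\sim F^X$ and $V\sim G^Y$ are independent and continuous. With $F$ and $G$ denoting the marginal laws, $(U,V)$ has law
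$$P=F\otimes G+\delta\,(F^1-F^0)\otimes(G^1-G^0).\tag{1}$$
They derived the detection boundary for $n$ independent copies when $\delta=n^{-\beta}$, $1/2<\beta<1$. Dependence this weak is easily imitated by a covariate.

This paper lets each feature have its own law. The pairs $(U_i,V_i)$, $i=1,\dots,n$, $n\ge3$, are independent, with unknown continuous marginals $F_i$ and $G_i$. Let $\mathcal W\subset\mathbb R^n$ be a set of possible confounding profiles, such as the vectors $(f(z_1),\dots,f(z_n))$ for smooth functions $f$ of fixed covariates $z_i$. Put $\bar F=n^{-1}\sum_iF_i$ and $\bar G=n^{-1}\sum_iG_i$. Call the marginals *admissible* if
$$\{F_i(A)/\bar F(A)\}_{i\le n}\in\mathcal W,\qquad \{G_i(A)/\bar G(A)\}_{i\le n}\in\mathcal W\tag{2}$$
for all Borel sets $A$ for which the ratios are defined. The null hypothesis is
$$H_0:\ \text{the marginals are admissible, and $U_i$ and $V_i$ are independent for every $i$.}$$
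For convex $\mathcal W$, (2) holds if the marginals are mixtures of common components and each mixing weight, divided by its average over $i$, forms a vector in $\mathcal W$. The covariates may therefore alter the null distribution, the proportion of signals and the distribution of effect sizes.

There are three main results. First, Section 3 constructs a rank test of $H_0$ for any class $\mathcal W$ that is defined by quadratic constraints and bounds relative variation. Second, Section 4 shows that when the likelihood ratios in (1) are monotone, this test is minimax optimal up to the factor stated in the abstract. This holds separately for every model and every configuration of covariates.

Third, Section 5 makes the limits explicit. Consider normal mixtures with $\delta=n^{-\beta}$, $\beta>1/2$, equal signal strengths, and signal proportions of order at most $\delta^{1/2}$. Under $s$-Hölder confounding by $D$ randomly drawn covariates, the unconfounded detection boundary survives if and only if
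$$s/D+\beta\ge 3/4 .$$
Section 6 discusses limitations, and Sections 7–10 contain the proofs.

## 2 Previous work

Detection boundaries for sparse mixtures are due to Ingster (1997), Donoho & Jin (2004) and Cai & Wu (2014). Zhao et al. (2014) and Arias-Castro et al. (2020) obtained boundaries for sparse dependence. These results concern identically distributed features.

Shah & Peters (2020) proved that conditional independence given a continuous covariate cannot be tested without restrictions, so some assumption like (2) is necessary. Neykov et al. (2021) and Kim et al. (2022) obtained minimax rates and local permutation tests under smoothness. Their separation rates in total variation are no faster than $n^{-1/2}$, whereas (1) is within $2n^{-\beta}$ of independence in that distance. Chen et al. (2026) showed that local permutation tests match an oracle up to a constant in a linear confounder model.

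The closest theory concerns quadratic functionals. Robins et al. (2008, 2009) found the rate $n^{-4s/(4s+D)}$ and the threshold $s/D=1/4$ for functionals such as the expected conditional covariance, under conditions on the design density. For variance estimation, equispaced and random designs give different rates (Wang et al. 2008, Shen et al. 2020). These results treat particular designs and signals that are not rare. Optimality for an arbitrary fixed design is known for linear functionals; see Armstrong & Kolesár (2021).

Several tools below are borrowed. Relaxing quadratic constraints to a semidefinite program, and turning its solution into a Gaussian prior, follows Juditsky & Nemirovski (2018). Randomizing the nuisance parameters under both hypotheses follows Robins et al. (2009). The Gaussian interpolation identity goes back to Price (1958), and the chaining argument is that of Rademacher and Menshov. The main new step is a path of models that exchanges confounding for latent dependence at all quantile scales at once. It requires no partition of the covariate space.

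## 3 Adjusted test statistic

### 3.1 Residual degrees of freedom

Write $\mathbf 1$ for the vector of ones, $I_0=I-\mathbf 1\mathbf 1^\top/n$ for the centering matrix, and $\bar w$ for the mean of $w$.

**Assumption 1** *The class is $\mathcal W=\{w:w^\top Q_jw\le c_j,\ j=1,\dots,m\}$, where $Q_j\succeq0$, $Q_j\mathbf 1=0$ and $c_j\ge0$. For some $K\ge1$, the list includes the $n$ constraints $(w_i-\bar w)^2\le K^2$.*

This covers stratification, linear models, Lipschitz conditions, and spline, kernel or graph penalties. Define
$$\mathcal S=\{\Sigma\succeq0:\operatorname{tr}(Q_j\Sigma)\le c_j\text{ for all }j\},\qquad N(\rho)=\min_{\Sigma\in\mathcal S}\|I_0-\Sigma/\rho\|_F^2,\quad\rho>0,$$
where $\|\cdot\|_F$ is the Frobenius norm. Let $\Sigma_\rho$ be the unique minimizer and let $M_\rho=I_0-\Sigma_\rho/\rho$.

A random confounder with covariance $\rho I$, acting on both sequences, would imitate a relative enrichment of size $\rho$. The set $\mathcal S$ describes the available covariances, so $N(\rho)$ counts the directions in which the imitation fails. It will be called the *residual degrees of freedom*. A simpler count, using only diagonal covariances, is
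$$N^\circ(\rho)=\min\{n-|E|:\ E\subset\{1,\dots,n\},\ \rho\operatorname{diag}(\mathbf 1_E)\in\mathcal S\}.$$

### 3.2 Test statistic

Fix a level $\alpha\in(0,1)$, and put
$$L=\lceil\log_2(4n^2/\alpha)\rceil+1,\qquad \kappa=32KL^{7/2}\alpha^{-1/2}.$$
Let $x_k\in\{0,1\}^n$ mark the $k$ largest $U_i$, and let $y_l$ mark the $l$ largest $V_i$. With $k_*=k\wedge(n-k)$ and $l_*=l\wedge(n-l)$, set $\hat t=k_*l_*/n^2$ and $\hat b=\rho\,\hat t\operatorname{tr}M_\rho$. The proposed test is
$$\text{reject $H_0$ when}\quad\widehat{\mathcal D}=\max_{\rho,k,l}\frac{x_k^\top M_\rho y_l-4\hat b}{\{\hat tN(\rho)+\hat b\}^{1/2}}>\kappa.\tag{3}$$
The maximum is over $k_*,l_*\ge4L$ and integer powers of two $\rho\in[1/n,n]$ with $N(\rho)>0$. An empty maximum is $-\infty$.

### 3.3 Relationship to other work

Without confounding, $M_\rho=I_0$. Then $x_k^\top M_\rho y_l$ is the observed minus the expected overlap of two ranked lists, the quantity scanned by Zhao et al. (2014). If $M_\rho$ centers within strata, it is the numerator of the Mantel–Haenszel statistic. The term $\hat b$ bounds the order of the confounding that remains after adjustment. The scan over $\rho$ lets the amount of adjustment vary with the thresholds.

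## 4 Asymptotic theory

### 4.1 Testing framework and assumptions

Fix a reference model (1) with $0<\pi_U,\pi_V<1$ and $\delta>0$. All of its ingredients may depend on $n$.

**Assumption 2** *The functions $\ell_U=d(F^1-F^0)/dF$ and $\ell_V=d(G^1-G^0)/dG$ are nondecreasing, $F^1\neq F^0$, and $G^1\ne G^0$.*

This is the monotone likelihood ratio condition. It holds for normal shifts, and for absolute $Z$-scores with any distribution of nonzero effects. Define
$$\Delta(u,v)=\delta\{F^0(u)-F^1(u)\}\{G^0(v)-G^1(v)\},$$
$$t(u,v)=[F(u)\wedge\{1-F(u)\}]\,[G(v)\wedge\{1-G(v)\}],\qquad e(u,v)=\Delta(u,v)/t(u,v).$$
Thus $\Delta$ is the covariance of $I(U>u)$ and $I(V>v)$, and $e$ is the corresponding relative enrichment.

The alternative $H_A$ consists of all independent arrays with admissible marginals, $\bar F=F$, $\bar G=G$, and
$$\operatorname{cov}\{I(U_i>u),I(V_i>v)\}\ge\Delta(u,v)/4\quad\text{for all }i,u,v.$$
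It contains $P^{\otimes n}$ as well as confounded versions of it. The risk $R(\phi)$ of a test $\phi$ is its largest type I error over $H_0$ plus its largest type II error over $H_A$.

### 4.2 Optimality

Detectability is governed by the index
$$\mathcal I(c)=\sup_{u,v:\,t(u,v)>0}N\{c\,e(u,v)\}\;\Delta(u,v)\;\{e(u,v)\wedge1\}.\tag{4}$$
Define $\mathcal I^\circ(c)$ in the same way with $N^\circ$ in place of $N$.

**Theorem 1 (Undetectable region)** *There are absolute constants $C_0,C_1$ such that the following hold under Assumptions 1 and 2, with $\Lambda=C_0K^2(\log m)^5$.*

*(a) Every test satisfies*
$$R(\phi)\ge1-C_1\big[\{(\log m)^7\mathcal I(\Lambda)\}^{1/2}+1/\log n\big].$$

*(b) With $\mathcal I^\circ$ in place of $\mathcal I$, the same bound holds even if $H_A$ is reduced to the single law $P^{\otimes n}$.*

**Theorem 2 (Detectable region)** *Under Assumption 1 the following hold.*

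*(a) Test (3) has level at most $\alpha$ under $H_0$.*

*(b) Consider an independent array with admissible marginals. Suppose that for some $u,v$ and $\Delta_0>0$,*
$$\operatorname{cov}\{I(U_i>u),I(V_i>v)\}\ge\Delta_0\quad\text{for all }i.$$
*Let $e=\Delta_0/t(u,v)$, with $t$ computed from $\bar F$ and $\bar G$. If $N(e/100)\Delta_0(e\wedge1)\ge25\kappa^2$, the test rejects with probability at least $1-\alpha$.*

*In particular, its risk is at most $2\alpha$ when $\mathcal I(1/400)>400\kappa^2$.*

Now hold the components and mixing proportions fixed, and write $\mathcal I_\delta$ for the expression (4) as a function of $\delta>0$. Define the *critical dependence*
$$\delta_*=\inf\{\delta>0:\mathcal I_\delta(1)\ge1\}.$$

**Theorem 3 (Optimality)** *Consider any sequence of problems satisfying Assumptions 1 and 2, with $n\to\infty$, and let $B=K^2(\log m)^8$. If $\delta<\delta_*/B$, then $\inf_\phi R(\phi)\to1$. If $\delta>B\delta_*$, then the risk of test (3) with $\alpha=(\log n)^{-1/2}$ tends to zero.*

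The lower bound applies to tests that know the reference model. Test (3) uses only the ranks and $\mathcal W$.

### 4.3 Implications

Without confounding, $N\equiv n-1$. Confounding therefore changes the problem in one way: at each pair of thresholds, the sample size is replaced by the residual degrees of freedom at the local enrichment. Lemma 1 shows that enrichments above $4K^2$ always retain a constant fraction of the sample. Smaller enrichments can lose all of it, which can move the best thresholds further into the tails.

If the profiles lie in the span of $\mathbf 1$ and $p$ arbitrary covariate vectors, Lemma 1 gives $N\ge(n-p-1)/4$. Adjusting for as many as $n/2$ covariates then costs only a constant factor in the index.

## 5 Detection under smooth confounding

### 5.1 Lipschitz and Hölder classes

**Proposition 1** *Let $d_{ij}$ be any pseudometric on the features, and let $d_i=\min_{j\ne i}d_{ij}$. Let $\mathcal W$ be defined by $(w_i-w_j)^2\le d_{ij}^2$ and $(w_i-\bar w)^2\le K^2$. For $0<\rho\le1$,*
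$$\tfrac1{16}\,\#\{i:d_i^2<\rho/4\}\le N(\rho)\le N^\circ(\rho)\le\#\{i:d_i^2<2\rho\}.$$

So, up to constants, a feature is useful against enrichment $\rho$ exactly when it has a neighbor within distance $\rho^{1/2}$. No notion of dimension or density is needed.

Next let $z_i\in[0,1]^D$, with $D$ and $s>0$ fixed. Let $\mathcal H$ consist of the vectors $\{c+f(z_i)\}_{i\le n}$, where $c\in\mathbb R$ and $f$ lies in an $s$-Hölder ball of fixed radius. Call the design *random* if the $z_i$ are drawn independently from a fixed density bounded away from zero and infinity. Risks are always conditional on the design. Put
$$\nu(y)=1-\frac{D}{2(s\wedge1)}\Big(y-\frac{2s}{D}\Big)_+ .$$

**Proposition 2** *There are classes $\mathcal W^\pm$ satisfying Assumption 1, with $K=O(1)$ and $m=O(n^2)$, that have the following properties.*

*(a) For every design, $\mathcal H\subset\mathcal W^+$. For large $n$, $\mathcal W^+$ has $N(\rho)\ge n/8$ whenever $\rho\ge Cn^{-2s/D}$.*

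*(b) For a random design, $\mathcal W^-\subset\mathcal H$ almost surely. Fix $y$ and $\eta>0$. With probability tending to one, $\mathcal W^-$ has $N^\circ(n^{-y})\le n^{\nu(y)+\eta}$ and, if $\nu(y)>0$, $\mathcal W^+$ has $N(n^{-y})\ge n^{\nu(y)-\eta}$.*

For fixed components and proportions, the critical dependence is $n^{-y+o(1)}$ with $\nu(y)=2y$. When $s<D/4$, this gives the familiar exponent $4s/(4s+D)$ for $s\le1$, and $2(s+1)/(D+4)$ for $s>1$. The latter comes from correcting a close pair by a coarser local polynomial. That device and exponent are believed to appear in recent work on variance estimation, and are not claimed as new.

### 5.2 Normal mixtures

Let $F^0=G^0$ be standard normal. Let $F^1$ and $G^1$ be normal with unit variance and means $(2r_U\log n)^{1/2}$ and $(2r_V\log n)^{1/2}$, where $r_U,r_V>0$. Calibrate
$$\pi_U=n^{-\beta_U},\qquad\pi_V=n^{-\beta_V},\qquad\delta=n^{-\beta},\qquad 0<\beta_U,\beta_V<\beta<1.$$
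Define
$$y(a,b)=\beta-\{(r_U+2ar_U^{1/2})\wedge\beta_U\}-\{(r_V+2br_V^{1/2})\wedge\beta_V\},$$
$$\Psi=\max_{a,b\ge0}\big[\nu\{y(a,b)\}-y(a,b)_+-\beta-a^2-b^2\big].$$

**Theorem 4 (Detection boundary)** *Let the confounding class be $\mathcal H$ and let the design be random. Limits are in probability over the design.*

*(a) If $\Psi>0$, test (3) with class $\mathcal W^+$ and $\alpha=(\log n)^{-1/2}$ has risk tending to zero. If $\Psi<0$, the minimax risk tends to one, even against the single alternative $P^{\otimes n}$.*

*(b) Let $r=r_U+r_V$. Suppose $\beta>1/2$, $\beta_U\ge\beta r_U/r$ and $\beta_V\ge\beta r_V/r$. Then $\Psi>0$ if $r>r^*$ and $\Psi<0$ if $r<r^*$, where*
$$r^*=\big\{(1-2y_0)^{1/2}-(1-\beta-y_0)^{1/2}\big\}^2,\qquad y_0=\frac{2s}{D}\wedge\Big(\frac32-2\beta\Big)_+ .$$

In part (b), if $s/D+\beta\ge3/4$, then $r^*$ equals $\beta-1/2$ for $\beta\le3/4$ and $\{1-(1-\beta)^{1/2}\}^2$ for $\beta>3/4$. This is the boundary without confounding. Otherwise $r^*$ is strictly larger. The required ratio $s/D$ thus falls linearly from the classical value $1/4$ at $\beta=1/2$ to zero at $\beta=3/4$.

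Zhao et al. (2014) observed that a strong sequence can reveal dependence with an arbitrarily weak one when $\beta<(1+\beta_V)/2$. Taking $r_V\ge\beta_V$ and $r_U\downarrow0$ in part (a) shows that this whole range survives confounding exactly when $s/D\ge(1-\beta_V)/4$.

## 6 Discussion

The class $\mathcal W$ must be specified, and is the same for both sequences. Repeating the test over larger classes gives a sensitivity analysis. The level is guaranteed conditionally on the covariates, as is natural for genomic annotations. Requiring it only on average over a random design is a weaker demand, to which the lower bounds need not apply.

The constants and logarithmic factors have not been optimized, and the critical value in (3) is conservative. Sharper calibration, different classes for the two sequences, and dependence across features are not treated here.

## 7 Lemmas

**Lemma 1** *Under Assumption 1:*

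*(a) $0\preceq M_\rho\preceq I_0$, so $M_\rho\mathbf 1=0$ and $N(\rho)\le\operatorname{tr}M_\rho\le n$.*

*(b) $\|M_\rho w\|^2\le w^\top M_\rho w\le\rho\operatorname{tr}M_\rho$ for all $w\in\mathcal W$.*

*(c) $N$ and $N^\circ$ are nondecreasing, and $N\le N^\circ$.*

*(d) Let $\Pi$ be an orthogonal projection of rank $k$ with $\Pi\mathbf 1=0$. If $\operatorname{tr}(\Pi\Sigma)\le\rho k/2$ for all $\Sigma\in\mathcal S$, then $N(\rho)\ge k/4$. In particular, $N(4K^2)\ge n/8$.*

*Proof.* The set $\mathcal S$ is closed and convex. Replacing $\Sigma$ by $I_0\Sigma I_0$, and then truncating its eigenvalues at $\rho$, preserves membership in $\mathcal S$ and does not increase the objective. Uniqueness gives $0\preceq\Sigma_\rho\preceq\rho I_0$, which is (a).

If $w\in\mathcal W$, then $ww^\top\in\mathcal S$. The optimality condition for projection onto a convex set gives
$$w^\top M_\rho w\le\operatorname{tr}(M_\rho\Sigma_\rho)=\rho\{\operatorname{tr}M_\rho-N(\rho)\}.$$
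Together with $M_\rho^2\preceq M_\rho$, this proves (b).

Monotonicity holds because $\mathcal S$ is closed under multiplication by numbers in $[0,1]$. Taking $\Sigma=\rho I_0\operatorname{diag}(\mathbf 1_E)I_0$ gives $N\le N^\circ$.

For (d), $k/2\le\operatorname{tr}(\Pi M_\rho)\le k^{1/2}\|M_\rho\|_F$. The last claim uses $\Pi=I_0$ and $\operatorname{tr}(I_0\Sigma)\le nK^2$. □

**Lemma 2** *If $\xi$ is centered Gaussian, $Q\succeq0$, and $E\xi^\top Q\xi\le\mu$ with $\mu>0$, then $\Pr(\xi^\top Q\xi>x)\le2^{1/2}\exp\{-x/(4\mu)\}$.*

*Proof.* The form is $\sum_j\lambda_jZ_j^2$ with standard normal $Z_j$, $\lambda_j\ge0$ and $\sum_j\lambda_j\le\mu$. By convexity, $E\exp\{\xi^\top Q\xi/(4\mu)\}\le E\exp(Z_1^2/4)=2^{1/2}$. Apply Markov's inequality. □

**Lemma 3** *Let Assumption 2 hold, with $F$ and $G$ uniform on $(0,1)$. Then $\delta\ell_U(u)\ell_V(v)$ is a sum of $q\le C(\log n)^2$ functions $\omega_b$. Each has an associated point, at which $(\Delta,t,e)$ takes values $(\Delta_b,t_b,e_b)$, and $\|\omega_b\|_1\le16\Delta_b$. Moreover, either $\Delta_b\le n^{-2}$, or*
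$$\omega_b(u,v)=\gamma_b\varphi_b(u)\chi_b(v),\qquad0\le\gamma_b\le16e_b,$$
*where $\varphi_b$ and $\chi_b$ have integral zero, are bounded by one in absolute value, and satisfy $\|\varphi_b\|_2^2\|\chi_b\|_2^2\le t_b$.*

*Proof.* Let $\sigma_y(u)=I(u>y)-(1-y)$. The function $\ell_U$ is bounded and nondecreasing with integral zero. Hence $\ell_U=\int\sigma_y\,d\ell_U(y)$ almost everywhere, and
$$\Delta_U(x):=F^0(x)-F^1(x)=\int(x\wedge y)(1-x\vee y)\,d\ell_U(y).$$

Let $J=\lceil2\log_2n\rceil$. Divide $(0,1/2]$ into the blocks $(2^{-j-1},2^{-j}]$, $1\le j\le J$, and the tail $(0,2^{-J-1}]$. For one such interval $A$, let $x$ be its right endpoint and put $\ell_A=\int_A\sigma_y\,d\ell_U(y)$.

For $y\in A$, the kernel above is $y(1-x)\ge y/2$, while $\|\sigma_y\|_1\le2y$. Thus $\|\ell_A\|_1\le4\Delta_U(x)$. If $A$ is a block, the kernel is at least $x/4$, so $d\ell_U(A)\le4\Delta_U(x)/x$. In that case $\ell_A$ equals $d\ell_U(A)$ times an average of functions $\sigma_y$. This average has integral zero, is bounded by one, and has squared $L_2$ norm at most $x$.

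Treat $(1/2,1)$ symmetrically, decompose $\ell_V$ in the same way, and multiply the decompositions. A product involving a tail has $\Delta_b\le n^{-2}$, because $\Delta(u,v)$ is a covariance of indicators and is at most $\min(u,1-u,v,1-v)$. □

## 8 Proof of Theorem 1

By the quantile transformation, assume that $F$ and $G$ are uniform. Then $P$ has density $1+\delta\ell_U\ell_V$. Put $\lambda=\log m\ge\log n$ and $e_0=4K^2/\Lambda=4/(C_0\lambda^5)$.

The two parts are proved together. Write $\mathcal I$ for $\mathcal I(\Lambda)$ in (a) and for $\mathcal I^\circ(\Lambda)$ in (b). Set $\vartheta=1/4$ in (a) and $\vartheta=1$ in (b).

**Step 1: removing negligible pieces.** Retain the pieces of Lemma 3 with $\Delta_b>n^{-2}$ and $e_b\le e_0$. If $e_b>e_0$, then $N(\Lambda e_b)\ge n/8$, so (4) gives $\Delta_b\le8\mathcal I/(ne_0)$. From now on, sums over $b$ run over retained pieces. Put $\rho_b=\vartheta\gamma_b$ and $h=\sum_b\rho_b\varphi_b\chi_b$. For large $C_0$,
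$$|h|\le16qe_0\le1/16,\qquad n\|\vartheta\delta\ell_U\ell_V-h\|_1\le16q\,(n^{-1}+8\mathcal I/e_0).\tag{5}$$

**Step 2: random confounders.** In (a), let $\Gamma_b=\rho_b(I_0-M_{\Lambda e_b})$. In (b), let $\Gamma_b=\rho_b\operatorname{diag}(\mathbf 1_E)$, where $E$ attains $N^\circ(\Lambda e_b)$. In both cases
$$0\preceq\Gamma_b\preceq\rho_bI\preceq16e_0I,\qquad\operatorname{tr}(Q_j\Gamma_b)\le16c_j/\Lambda\le16e_0c_j .$$
The quantity $\|\rho_bI-\Gamma_b\|_F^2$ equals $\rho_b^2\{N(\Lambda e_b)+1\}$ in (a) and $\rho_b^2N^\circ(\Lambda e_b)$ in (b). Since $t_be_b^2=\Delta_be_b$,
$$t_b\|\rho_bI-\Gamma_b\|_F^2\le256(\mathcal I+e_0^2).\tag{6}$$

For $\theta\in[0,1]$, let $(\xi_b,\eta_b)$ be centered jointly Gaussian vectors, independent over $b$. Each of $\xi_b$ and $\eta_b$ has covariance $\Gamma_b$, and their cross-covariance is $(1-\theta)\Gamma_b$.

Put $\tau=1/(8q)$. Let $\mathcal G$ be the event that every $\xi_b$ and $\eta_b$ lies in $\tau\mathcal W\cap[-\tau,\tau]^n$. Constraints with $c_j=0$ hold almost surely. By Lemma 2 and $q\le C\lambda^2$, a large enough $C_0$ gives
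$$\Pr(\mathcal G^c)\le6qm\exp\{-\tau^2/(64e_0)\}\le m^{-3}.$$

Choose a smooth odd function $\psi$ with bounded derivatives such that $\psi(x)=x$ on $[-\tau,\tau]$, $|\psi|\le2\tau$ and $0\le\psi'\le1$. Define
$$f_i=1+\sum_b\psi(\xi_{bi})\varphi_b,\qquad g_i=1+\sum_b\psi(\eta_{bi})\chi_b,\qquad p_i(u,v)=f_i(u)g_i(v)+\theta h(u,v).$$
Then $f_i,g_i\in[3/4,5/4]$, and $p_i\ge1/2$ is a probability density with marginals $f_i$ and $g_i$. Let $\bar p_\theta=E_\theta\prod_ip_i(u_i,v_i)$, where the expectation is over the Gaussian vectors.

**Step 3: the length of the path.** Suppose a centered Gaussian vector has a possibly singular covariance $C(\theta)$ that is affine in $\theta$. For $\Phi$ smooth with bounded derivatives, the Gaussian interpolation identity states that
$$\frac{d}{d\theta}E_\theta\Phi=\frac12\sum_{j,k}C'_{jk}(\theta)\,E_\theta\,\partial_j\partial_k\Phi.$$
Apply this to $\prod_ip_i$, and add the derivative arising from the term $\theta h$. The result is
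$$\partial_\theta\bar p_\theta=E_\theta\Big(\prod_ip_i\,\sum_bS_b\Big),\qquad S_b=\sum_i\zeta_iC_i-\sum_{i\ne j}(\Gamma_b)_{ij}A_iB_j,$$
where $\zeta_i=\rho_b-(\Gamma_b)_{ii}\psi'(\xi_{bi})\psi'(\eta_{bi})$ and
$$A_i=\frac{\psi'(\xi_{bi})\varphi_b(u_i)g_i(v_i)}{p_i},\qquad B_i=\frac{\psi'(\eta_{bi})f_i(u_i)\chi_b(v_i)}{p_i},\qquad C_i=\frac{\varphi_b(u_i)\chi_b(v_i)}{p_i}.$$

Condition on the Gaussian vectors and draw the data from $\prod_ip_i$. The triples $(A_i,B_i,C_i)$ are independent with mean zero, and
$$EA_i^2\le4\|\varphi_b\|_2^2,\qquad EB_i^2\le4\|\chi_b\|_2^2,\qquad EC_i^2\le2t_b.$$
The variables $C_i$ and $A_iB_j+A_jB_i$, $i<j$, are mutually orthogonal. The conditional second moment of $S_b$ is therefore at most
$$2t_b\sum_i\zeta_i^2+32t_b\sum_{i\ne j}(\Gamma_b)_{ij}^2 .$$
On $\mathcal G$ this is at most $32t_b\|\rho_bI-\Gamma_b\|_F^2$. Off $\mathcal G$ it is at most $34n\rho_b^2\le n$. Integrating over $\theta$, and using the Cauchy–Schwarz inequality and (6), gives
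$$\|\bar p_1-\bar p_0\|_1\le\int_0^1\sum_bE|S_b|\,d\theta\le Cq\,(\mathcal I^{1/2}+e_0+m^{-1}).\tag{7}$$

**Step 4: the endpoints.** On $\mathcal G$, let $F_i$ and $G_i$ have densities $f_i$ and $g_i$. For a set $A$ of Lebesgue measure $|A|>0$,
$$F_i(A)=|A|(1+w_i),\qquad w=\sum_b\xi_b\,|A|^{-1}\!\int_A\varphi_b\ \in\ \tfrac18\mathcal W\cap[-\tfrac18,\tfrac18]^n .$$
The class $\mathcal W$ is convex, symmetric and invariant under adding constants. Hence $(\mathbf 1+w)/(1+\bar w)\in\mathcal W$. The same holds for the $G_i$, so the marginals are admissible. At $\theta=0$, the law $\prod_ip_i$ thus belongs to $H_0$ on $\mathcal G$.

In (a), $\Gamma_b\mathbf 1=0$, so $\bar F=F$ and $\bar G=G$ on $\mathcal G$. For $x=0,1$ define
$$F_i^x=F_i+(F^x-F)/2,\qquad G_i^x=G_i+(G^x-G)/2 .$$
These are probability measures because $f_i,g_i\ge1/2$. Model (1) with these components and the original latent indicators has density $f_ig_i+\delta\ell_U\ell_V/4$. The resulting array belongs to $H_A$. Its $L_1$ distance from $\prod_ip_i$ at $\theta=1$ is bounded by the second quantity in (5).

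In (b), all Gaussian coordinates are independent at $\theta=1$. Since $\psi$ is odd, $\bar p_1=\prod_i\{1+h(u_i,v_i)\}$. Its $L_1$ distance from $P^{\otimes n}$ is again bounded by (5).

In both cases, (5) and (7) show that every test satisfies
$$1-R(\phi)\le Cq\,(\mathcal I^{1/2}+\mathcal I/e_0+e_0+n^{-1})+2m^{-3}\le C(\lambda^2\mathcal I^{1/2}+\lambda^7\mathcal I+1/\log n).$$
This proves the theorem when $\lambda^7\mathcal I\le1$. Otherwise the claimed bound is trivial. □

## 9 Proofs of Theorems 2 and 3

Transform the data so that $\bar F$ and $\bar G$ are uniform. The ranks are almost surely unchanged. Fix $\rho$, and write $M=M_\rho$ and $N=N(\rho)$.

For intervals $A$ and $A'$, let $x_i=I(U_i\in A)$ and $y_i=I(V_i\in A')$. Denote their means by $p_i,q_i$ and their centered versions by $\tilde x_i,\tilde y_i$. Put $t=|A||A'|$ and
$$T(A,A')=x^\top My=p^\top Mq+\tilde x^\top Mq+p^\top M\tilde y+\tilde x^\top M\tilde y .$$
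Admissibility gives $p/|A|,\,q/|A'|\in\mathcal W$, so $p_i\le2K|A|$ and $q_i\le2K|A'|$. By Lemma 1(b),
$$|p^\top Mq|\le\rho t\operatorname{tr}M,\qquad\operatorname{var}(\tilde x^\top Mq)\vee\operatorname{var}(p^\top M\tilde y)\le2K\rho t\operatorname{tr}M.\tag{8}$$

### 9.1 Proof of Theorem 2(a)

Under $H_0$, the three random terms of $T$ are uncorrelated, and $\operatorname{var}(\tilde x^\top M\tilde y)\le4K^2tN$. Thus $Z=T-ET$ satisfies
$$EZ(A,A')^2\le v_\rho|A||A'|,\qquad v_\rho=4K^2(N+\rho\operatorname{tr}M).$$

Use the grid of mesh $2^{-(L-1)}$. An *end interval* is an interval of the form $(0,x]$ or $(x,1]$. Sort the nonempty end intervals with grid endpoints into at most $2L$ groups, according to their side and the integer $a$ for which the length lies in $(2^{-a-1},2^{-a}]$. Each member of a group is a disjoint union of dyadic intervals of distinct lengths. These all lie in one end interval of length $2^{-a}$.

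Fix two groups, with indices $a$ and $a'$. For each of at most $L^2$ pairs of side lengths, the relevant dyadic rectangles are disjoint with total area at most $2^{-a-a'}$. The maximum of $|Z|$ over them therefore has $L_2$ norm at most $(v_\rho2^{-a-a'})^{1/2}$. Since $Z$ is additive in each argument, the maximum of $|Z|/(v_\rho|A||A'|)^{1/2}$ over the two groups has $L_2$ norm at most $2L^2$.

There are at most $4L^2$ pairs of groups and $L$ values of $\rho$. By Markov's inequality, with probability at least $1-\alpha/4$,
$$|Z(A,A')|\le8L^{7/2}\alpha^{-1/2}(v_\rho|A||A'|)^{1/2}\tag{9}$$
for all grid end intervals and all $\rho$ used in (3).

Two more events are needed. First, the probability that two $U_i$, or two $V_i$, share a grid cell is at most $n^22^{-(L-1)}\le\alpha/4$. Second, for $4L\le k\le n/2$, an end interval of length $2k/n$ contains at most $k$ observations with probability at most $\exp(-k/4)$, by Chernoff's bound. Summing over $k$, both sides and both sequences gives at most $2n\exp(-L)\le\alpha/4$.

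Outside these exceptional events, $M\mathbf 1=0$ implies that every $x_k^\top My_l$ in (3) equals $\pm T(A,A')$ for grid end intervals with $|A||A'|\le4\hat t$. By (8) and (9),
$$x_k^\top My_l\le4\hat b+\kappa(\hat tN+\hat b)^{1/2}.$$
So the test does not reject. □

### 9.2 Proof of Theorem 2(b)

Let $A$ and $A'$ be the shorter sides of the thresholds $u$ and $v$. Let $T$ be the bilinear form in the upper-tail indicators, so that $T=\pm T(A,A')$. Write $\Delta_i\ge\Delta_0$ for the covariance at feature $i$.

Averaging $\Delta_i\le p_i\wedge q_i$ gives $\Delta_0\le|A|\wedge|A'|$. Since $N\le n$, the hypothesis gives $n\Delta_0\ge25\kappa^2$ and $ne^2\ge25\kappa^2$. Hence $100/n\le e\le1/\Delta_0\le n$. The scan therefore includes some $\rho\in[e/100,e/50]$.

For this $\rho$, put $W=N\Delta_0(e\wedge1)\ge25\kappa^2$ and
$$\mu=\sum_iM_{ii}\Delta_i\ge\Delta_0\operatorname{tr}M\ge\Delta_0N .$$
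It follows that
$$\rho t\operatorname{tr}M\le\mu/50,\qquad ET\ge49\mu/50,\qquad tN+\mu\le2\mu^2/W.\tag{10}$$

The identity $\tilde x_i^2=p_i(1-p_i)+(1-2p_i)\tilde x_i$ gives $E\tilde x_i^2\tilde y_i^2\le p_iq_i+\Delta_i$. In $\tilde x^\top M\tilde y$, the diagonal terms and the terms for distinct unordered pairs are uncorrelated. Therefore
$$\operatorname{var}(\tilde x^\top M\tilde y)\le\sum_iM_{ii}^2(p_iq_i+\Delta_i)+2\sum_{i\ne j}M_{ij}^2p_iq_j\le8K^2tN+\mu .$$
With (8) and (10), this gives $\operatorname{var}T\le24K^2(tN+\mu)\le48K^2\mu^2/W$. Hence $|T-ET|\le\mu/5$ except with probability $1200K^2/W$.

By Chebyshev's inequality, the counts in $A$ and $A'$ lie between one half and three halves of their means, except with probability $8/W$. On that event, $k=\#\{i:U_i>u\}$ and $l=\#\{i:V_i>v\}$ satisfy $k_*,l_*\ge W/2\ge4L$ and $\hat t\le3t$. In particular, $\hat b\le3\mu/50$.

On both events, the numerator in (3) is at least $\mu/2$ and the squared denominator is at most $6\mu^2/W$. So $\widehat{\mathcal D}\ge(W/24)^{1/2}>\kappa$. The two exceptional probabilities sum to less than $\alpha$. The last assertion of the theorem follows by taking $\Delta_0=\Delta(u,v)/4$. □

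### 9.3 Proof of Theorem 3

Both $\Delta$ and $e$ are proportional to $\delta$. Thus $\mathcal I_\delta(c)$ is nondecreasing in $\delta$ and $c$, and $\mathcal I_{B\delta}(c/B)\ge B\,\mathcal I_\delta(c)$. For large $n$, $B\ge\Lambda$ and $B>400\kappa^2$.

If $B\delta<\delta_*$, then $\mathcal I_\delta(\Lambda)\le\mathcal I_\delta(B)\le\mathcal I_{B\delta}(1)/B<1/B$, and Theorem 1 applies. If $\delta/B>\delta_*$, then $\mathcal I_\delta(1/400)\ge\mathcal I_\delta(1/B)\ge B\,\mathcal I_{\delta/B}(1)\ge B$, and Theorem 2 applies. □

## 10 Proofs for Section 5

### 10.1 Proof of Proposition 1

For the upper bound, take $E=\{i:d_i^2\ge2\rho\}$. The matrix $\rho\operatorname{diag}(\mathbf 1_E)$ satisfies every constraint defining $\mathcal S$.

For the lower bound, take a maximal collection of disjoint pairs with $d_{ij}<\rho^{1/2}$, and suppose there are $k$ pairs. By maximality, an unmatched feature with $d_i<\rho^{1/2}/2$ has a matched nearest neighbor. By the triangle inequality and maximality, no two such features share that neighbor. Hence $\#\{i:d_i^2<\rho/4\}\le4k$.

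The projection $\Pi$ onto the $k$ within-pair differences satisfies $\operatorname{tr}(\Pi\Sigma)\le k\rho/2$ on $\mathcal S$. Apply Lemma 1(d). □

### 10.2 Proof of Proposition 2

Put $h=n^{-1/D}$, and let $p$ be the dimension of the space of polynomials of degree at most $\lceil s\rceil-1$. Constants may depend on $s$, $D$, the Hölder radius and the design density. In (b), monotonicity and the continuity of $\nu$ make it enough to treat $\rho=n^{-y}$ with $y>2s/D$.

**The outer class.** Begin with the constraints $(w_i-\bar w)^2\le K^2$, with $K$ large enough that they hold on $\mathcal H$. Divide $[0,1]^D$ into $\lfloor\{n/(2p)\}^{1/D}\rfloor^D$ equal cubes. Let $\Pi$ project onto the orthogonal complement of the piecewise polynomial vectors. Its rank is at least $n/2$, and Taylor's theorem gives $w^\top\Pi w\le Cnh^{2s}$ on $\mathcal H$. Include this constraint. Lemma 1(d) proves (a).

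Next use a partition into $\lfloor n^{1/D}\rfloor^D$ cubes. If $s>1$, fix $p$ small disjoint balls inside the unit cube such that polynomial interpolation at any choice of one point per ball has uniformly bounded Lagrange polynomials. Rescale these balls to each cube. If $s\le1$, use no balls.

Call a cube *usable* if each of its balls contains a design point and at least two of its design points lie outside the balls. Let $z_i,z_j$ be the closest such pair, at distance $\zeta h$. Let $\mathcal Jf$ interpolate $f$ at one design point per ball, with $\mathcal Jf=0$ if $s\le1$. Consider the contrast
$$(f-\mathcal Jf)(z_i)-(f-\mathcal Jf)(z_j).$$
It is linear in the values of $f$, vanishes on constants, and has a coefficient vector of norm at least one. On $\mathcal H$ it is bounded by $C\zeta^{s\wedge1}h^s$. For $s>1$ this follows because Taylor's theorem gives $|\nabla(f-\mathcal Jf)|\le Ch^{s-1}$ on the cube. Include the square of this bound as a constraint for each usable cube. This completes $\mathcal W^+$.

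These contrasts have disjoint supports. By Lemma 1(d), $4N(\rho)$ is at least the number of usable cubes with
$$\zeta\le\zeta_0=c(\rho h^{-2s})^{1/\{2(s\wedge1)\}}.$$
This property of a cube is preserved by adding points. With probability tending to one, the design contains a Poisson sample of mean size $n/2$. For that sample the cubes have the property independently, each with probability at least $c'\zeta_0^D$. Since $n\zeta_0^D\asymp n^{\nu(y)}\to\infty$, Chebyshev's inequality gives the lower bound in (b).

**The inner class.** Suppose numbers $\omega_i>0$ are such that every vector with $|w_i|\le\omega_i$ belongs to $\mathcal H$. Let $\mathcal W^-$ be the class of Proposition 1 with $d_{ij}=\omega_i+\omega_j$ for $i\ne j$, and $K=1$. For $w\in\mathcal W^-$, the intervals $[w_i-\omega_i,w_i+\omega_i]$ intersect pairwise and so have a common point. Thus $\mathcal W^-\subset\mathcal H$, and
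$$N^\circ(\rho)\le\#\{i:\omega_i^2<2\rho\}.\tag{11}$$

If $s\le1$, take $\omega_i=c\min_{j\ne i}|z_i-z_j|^s$. McShane's extension of Hölder functions gives the required property. The expected count in (11) is at most $Cn^2\rho^{D/(2s)}=Cn^{\nu(y)}$, and Markov's inequality applies.

If $s>1$, take a smooth $\varphi$ supported in the open unit ball with $\varphi(0)=1$, and define
$$\varphi_i(z)=\varphi\Big(\frac{z-z_i}{h}\Big)\prod_{j\ne i:\,|z_j-z_i|<h}\frac{\langle z-z_j,\,z_i-z_j\rangle}{2h|z_i-z_j|}.$$
This vanishes at all other design points. Its value at $z_i$ is $\lambda_i=\prod_j|z_i-z_j|/(2h)$, with the product over the same $j$.

Let $k_n$ be the largest number of design points in a ball of radius $h$. Each linear factor is bounded by one on the support of $\varphi_i$ and has gradient at most $1/h$. The derivatives of $\varphi_i$ of order $j\le\lceil s\rceil$ are therefore at most $C(k_n/h)^j$. At most $k_n$ supports overlap, so $\sum_ia_i\varphi_i$ has Hölder norm at most $Ck_n^{s+1}h^{-s}\max_i|a_i|$. Hence $\omega_i=c\lambda_ih^sk_n^{-s-1}$ has the required property.

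Chernoff's bound gives $k_n\le C\log n$ with probability tending to one. For $0<a<D$, conditioning on $z_i$ gives
$$E\lambda_i^{-a}\le(1+C_ah^D)^{n-1}\le\exp(C_a).$$
By Markov's inequality, the count in (11) is at most $n^{1-a(y-2s/D)/2+o(1)}$ with probability tending to one. Take $a$ close to $D$. □

### 10.3 Proof of Theorem 4

For $u=(2x\log n)^{1/2}$, put $a=(x^{1/2}-r_U^{1/2})_+$. Gaussian tail bounds give, uniformly for bounded $x\ge0$,
$$F^0(u)-F^1(u)=n^{-a^2+o(1)},\qquad\frac{F^0(u)-F^1(u)}{F(u)\wedge\{1-F(u)\}}=n^{(x-a^2)\wedge\beta_U+o(1)}.$$
There is no cancellation in the difference, because $(1-F^0)/(1-F^1)\le1/2+o(1)$ for $u\ge0$.

For $u<0$, both displayed quantities are $O(1)$. All thresholds below $(2r_U\log n)^{1/2}$ are therefore dominated, up to factors $n^{o(1)}$, by $x=r_U$. For $x\ge r_U$, $x-a^2=r_U+2ar_U^{1/2}$. Thresholds with $a>1$ contribute at most $n\Delta\le n^{-\beta}$ to the index. The same statements hold for $v$, with $b$ in place of $a$. For the remaining thresholds,
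$$\Delta=n^{-\beta-a^2-b^2+o(1)},\qquad e=n^{-y(a,b)+o(1)}.$$

If $\Psi>0$, then $\nu\{y(a,b)\}>0$ at a maximizer. By Proposition 2, $\mathcal I(1/400)$ for $\mathcal W^+$ grows as a positive power of $n$. Theorem 2 applies because $\mathcal H\subset\mathcal W^+$.

If $\Psi<0$, apply Proposition 2 on a fine finite grid of values of $y$, and use the monotonicity of $N^\circ$. Then $\mathcal I^\circ(\Lambda)$ for $\mathcal W^-$ is at most a negative power of $n$. Theorem 1(b) applies because $\mathcal W^-\subset\mathcal H$. This proves (a).

For (b), the Cauchy–Schwarz inequality gives $a^2+b^2\ge\{\beta-y(a,b)_+-r\}_+^2/(4r)$. Conversely, fix $y\ge0$ and take
$$(a,b)=\frac{(\beta-y-r)_+}{2r}\,(r_U^{1/2},r_V^{1/2}).$$
The conditions on $\beta_U$ and $\beta_V$ ensure that $y(a,b)\le y$. Consequently,
$$\Psi=\max_{y\ge0}\Big\{Y(y)-\frac{(\beta-y-r)_+^2}{4r}\Big\},\qquad Y(y)=\nu(y)-y-\beta .$$

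Put $X(y)=\nu(y)-2y$. Since $X-2Y=2\beta-\nu>0$, the function $k=X^{1/2}-Y^{1/2}$ is positive wherever $Y\ge0$. The expression in braces is nonnegative exactly when $Y(y)\ge0$ and $r^{1/2}\ge k(y)$. It is positive when both inequalities are strict. It remains to minimize $k$ over the interval where $Y\ge0$.

For $y<2s/D$, the derivative $k'$ has the sign of $X-4Y=2y+4\beta-3$. If the interval extends beyond $2s/D$, then $2s/D<1/2$, so the slope $\sigma=D/\{2(s\wedge1)\}$ exceeds two. On that part,
$$2k'=(\sigma+1)Y^{-1/2}-(\sigma+2)X^{-1/2}>0,$$
because $(X/Y)^{1/2}>2^{1/2}>(\sigma+2)/(\sigma+1)$. The minimum is therefore attained at $y_0$, where $Y(y_0)>0$ and $k(y_0)^2=r^*$. □

## References

Arias-Castro, E., Huang, R. & Verzelen, N. (2020), 'Detection of sparse positive dependence', *Electronic Journal of Statistics* **14**, 702–730.

Armstrong, T. B. & Kolesár, M. (2021), 'Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness', *Econometrica* **89**, 1141–1177.

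Bulik-Sullivan, B. K. et al. (2015), 'LD Score regression distinguishes confounding from polygenicity in genome-wide association studies', *Nature Genetics* **47**, 291–295.

Cai, T. T. & Wu, Y. (2014), 'Optimal detection of sparse mixtures against a given null distribution', *IEEE Transactions on Information Theory* **60**, 2217–2232.

Chen, D., Hore, R. & Barber, R. F. (2026), 'Local permutation tests for conditional independence: an adaptive binning perspective', arXiv:2607.20751.

Donoho, D. & Jin, J. (2004), 'Higher criticism for detecting sparse heterogeneous mixtures', *Annals of Statistics* **32**, 962–994.

Ingster, Y. I. (1997), 'Some problems of hypothesis testing leading to infinitely divisible distributions', *Mathematical Methods of Statistics* **6**, 47–69.

Juditsky, A. & Nemirovski, A. (2018), 'Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss', *Annals of Statistics* **46**, 1603–1629.

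Kim, I., Neykov, M., Balakrishnan, S. & Wasserman, L. (2022), 'Local permutation tests for conditional independence', *Annals of Statistics* **50**, 3388–3414.

Neykov, M., Balakrishnan, S. & Wasserman, L. (2021), 'Minimax optimal conditional independence testing', *Annals of Statistics* **49**, 2151–2177.

Nicolae, D. L. et al. (2010), 'Trait-associated SNPs are more likely to be eQTLs: annotation to enhance discovery from GWAS', *PLoS Genetics* **6**, e1000888.

Price, R. (1958), 'A useful theorem for nonlinear devices having Gaussian inputs', *IRE Transactions on Information Theory* **4**, 69–72.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008), 'Higher order influence functions and minimax estimation of nonlinear functionals', *IMS Collections* **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009), 'Semiparametric minimax rates', *Electronic Journal of Statistics* **3**, 1305–1321.

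Shah, R. D. & Peters, J. (2020), 'The hardness of conditional independence testing and the generalised covariance measure', *Annals of Statistics* **48**, 1514–1538.

Shen, Y., Gao, C., Witten, D. & Han, F. (2020), 'Optimal estimation of variance in nonparametric regression with random design', *Annals of Statistics* **48**, 3589–3618.

Wang, L., Brown, L. D., Cai, T. T. & Levine, M. (2008), 'Effect of mean on variance function estimation in nonparametric regression', *Annals of Statistics* **36**, 646–664.

Young, M. D., Wakefield, M. J., Smyth, G. K. & Oshlack, A. (2010), 'Gene ontology analysis for RNA-seq: accounting for selection bias', *Genome Biology* **11**, R14.

Zhao, S. D., Cai, T. T. & Li, H. (2014), 'Optimal detection of weak positive dependence between two mixture distributions', arXiv:1412.2149. Revised as 'Optimal detection of weak positive latent dependence between two sequences of multiple tests', *Journal of Multivariate Analysis* **160** (2017), 169–184.
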